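\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\bq}{\bar q}
\newcommand{\Fn}[1]{\lVert #1\rVert_F}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}

\title{Optimal Sampling Times for Mixed Fractional Brownian Motion\\ with $1/2<H<3/4$ under High-Frequency Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask at which $n$ deterministic times in a given interval the mixed fractional Brownian motion $\sigma B^H+B$ should be observed in order to estimate $(\sigma,H)$, when $1/2<H<3/4$. We prove an upper bound for the determinant of the Fisher information which holds for every $n$ and every choice of times, and which is attained asymptotically when the mean spacing tends to zero. The answer changes at a critical index $H_*\in(3/5,5/8)$. For $H\ge H_*$ the equidistant grid is asymptotically optimal. For $H<H_*$ it is not, and the optimum is attained by two consecutive equidistant grids with different meshes, which depend on $H$. Every asymptotically optimal design has the same limiting distribution of gaps and arranges them in long runs. The proof rests on an exact identity for Frobenius norms on an arbitrary design and on a chessboard inequality that survives differentiation in $H$.
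\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:model}
Y_t=\sigma B^H_t+B_t,\qquad t\ge0,
\end{equation}
be the mixed fractional Brownian motion of Cheridito \cite{Che}. The standard fractional Brownian motion $B^H$ and the standard Brownian motion $B$ are independent, and $\theta=(\sigma,H)$, with $\sigma>0$, is to be estimated. We are allowed $n$ observations up to time $\mathcal T_n$. A \emph{design} $\cD$ is a deterministic choice of times
\[
0=t_0<t_1<\dots<t_n\le\mathcal T_n .
\]
We put $\Delta_n=\mathcal T_n/n$ and write $\cI(\cD)$ for the Fisher information matrix of $(Y_{t_1},\dots,Y_{t_n})$ at $\theta$. Our question is whether the equidistant design $t_i=i\Delta_n$ is the best one, and what replaces it when it is not.

We compare designs by the classical determinant criterion, which measures the area of the asymptotic confidence ellipse.

\begin{definition}
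A sequence of designs $\cD_n$ is \emph{asymptotically D-optimal} at $\theta$ if
\[
\det\cI(\cD_n)\big/\sup\nolimits_{\cD}\det\cI(\cD)\longrightarrow1,
\]
where the supremum is over all designs with $n$ points in $(0,\mathcal T_n]$.
\end{definition}

This criterion suits the model, because it is unaffected by the non-diagonal rate matrices needed to normalize the score.

For the equidistant design, local asymptotic normality (LAN) is studied by Cai \cite{Cai} for $H<3/4$, by Cai and Shang \cite{CS} on both sides of $3/4$, and by Cai, Shang, Xiao and Zhang \cite{CSXZ} at $H=3/4$. Chong, Delerue and Mies \cite{CDM} obtain optimal rates for a wider class of mixed processes, also on a regular grid. Cui and Chronopoulou \cite{CC} optimize sampling times for fractional Brownian motion, but with the aim of reconstructing the path.

For covariance parameters in general, irregular sampling is known to be useful. Zhu and Stein \cite{ZS} find clustered designs by numerical optimization. Diggle and Lophaven \cite{DL} compare lattices supplemented by close pairs or by finer sublattices, and Bachoc \cite{Bac} studies randomly perturbed grids. Exact results exist for the Ornstein--Uhlenbeck process \cite{ZB}, where the Markov property makes the information a sum over the gaps. We know of no earlier determination of the asymptotic optimum over all designs for the parameters of a long-memory process.

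The question is suggested by two features of \cite{CS}. First, the $H$-score there contains the multiple $\sigma\ln\Delta_n$ of the $\sigma$-score, which has to be removed. Two meshes produce two different multiples, and the difference carries information on $H$. Second, for $1/2<H<3/4$ the information per observation is of order $\Delta_n^{4H-2}$ \cite[Appendix C]{CS}. This is strictly concave in the mesh, so unequal gaps have a cost. The two effects have the same order throughout $1/2<H<3/4$, which is the range we treat. (For $H\le1/2$ the supremum in Definition 1 is infinite, see Appendix \ref{app:rough}. For $H>3/4$ the information found in \cite{CS} depends on the grid, to first order, only through $\mathcal T_n$.)

The difficulty is that the information is not a sum over the gaps. All pairs of increments interact, so the order of the gaps matters, and the equivalence theorem of Kiefer and Wolfowitz \cite{KW} does not apply directly. We bound the information of any design by a sum in which each gap is treated as part of an infinite grid of its own mesh. In statistical mechanics such bounds are called chessboard estimates \cite{FILS}. The idea of using them, for a mixture of exponential kernels, to prove that an optimal configuration is periodic is taken from Giuliani, Lebowitz and Lieb \cite{GLL}. That argument needs a positive mixing measure, which is available for the $\sigma$-score. For the $H$-score the mixing measure changes sign. Our main step shows that the resulting error is at most an explicit multiple $\Lambda$ of the loss in the $\sigma$-score. We then show that, at the optimum, the determinant always gives the $\sigma$-score a weight larger than $\Lambda$.

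Section \ref{sec:main} states the results. Section \ref{sec:pre} proves the chessboard inequality, Section \ref{sec:gaps} solves the additive problem to which it leads, and Section \ref{sec:proof} completes the proofs. Appendix \ref{app:bounds} locates the critical index, and Appendix \ref{app:rough} deals with $H\le1/2$.

\section{Main Results}\label{sec:main}

Except in Appendix \ref{app:rough}, we assume $1/2<H<3/4$ and write
\[
p=2H-1\in(0,1/2),\qquad q=2p,\qquad \bq=1-q .
\]
A dot denotes the derivative in $p$, so $\partial_H$ is twice the dot. Let
\[
\rho(m)=\tfrac12\big(|m+1|^{1+p}-2|m|^{1+p}+|m-1|^{1+p}\big),\qquad m\in\Z,
\]
be the autocovariance of fractional Gaussian noise, and set
\[
S_0=\sum_{m\in\Z}\rho(m)^2,\quad S_1=\sum_{m\in\Z}\rho(m)\dot\rho(m),\quad S_2=\sum_{m\in\Z}\dot\rho(m)^2,\qquad
\mu=\frac{S_1}{S_0},\quad v=\frac{S_2}{S_0}-\mu^2 .
\]
The series converge because $p<1/2$, and $v>0$ because $\dot\rho$ is not proportional to $\rho$.

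\subsection{Exact information matrix}

Given a design, define the cells $I_i=(t_{i-1}/\Delta_n,t_i/\Delta_n]$ and the normalized gaps $x_i=|I_i|$, so that $\sum_i x_i\le n$. The standardized increments $(Y_{t_i}-Y_{t_{i-1}})/\sqrt{t_i-t_{i-1}}$ have covariance matrix $A=\mathrm{Id}+\gamma_nR$, where $\gamma_n=\sigma^2\Delta_n^p$ and
\begin{equation}\label{eq:R}
R_{ij}=\frac1{\sqrt{x_ix_j}}\int_{I_i}\int_{I_j}k(|t-t'|)\,dt\,dt',\qquad k(t)=\frac{p(1+p)}2\,t^{p-1}.
\end{equation}
Put
\[
R^\perp=\dot R-\mu R,\qquad C_n=A^{-1/2}RA^{-1/2},\qquad D_n=A^{-1/2}R^\perp A^{-1/2},
\]
and introduce the rate matrix and the normalized information
\[
\phi_n=\frac1{\sqrt{2\sigma^2S_0\,n\Delta_n^q}}\begin{pmatrix}1&-\ln\Delta_n-\mu\\0&1/\sigma\end{pmatrix},
\qquad \cJ(\cD)=\phi_n^\top\cI(\cD)\phi_n .
\]
Up to a diagonal factor, $\phi_n^\top$ is the product of the two triangular matrices of \cite{CS}, with projection coefficient $2\mu$. It does not depend on the design. For symmetric matrices $N_1,N_2$, write $\operatorname{Gram}(N_1,N_2)=(\tr N_iN_j)_{i,j=1,2}$.

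\begin{proposition}\label{prop:exact}
For every design,
\[
\cJ(\cD)=\frac{\operatorname{Gram}(C_n,D_n)}{nS_0}\ \preceq\ G(\cD):=\frac{\operatorname{Gram}(R,R^\perp)}{nS_0}.
\]
\end{proposition}

\begin{proof}
We have $\partial_\sigma A=2\gamma_nR/\sigma$ and $\partial_HA=2\gamma_n(\dot R+R\ln\Delta_n)$. Hence, for $z\in\R^2$, the derivative of $A$ in the direction $\phi_nz$ is
\begin{equation}\label{eq:dir}
\sqrt{2/(nS_0)}\,(z_1R+z_2R^\perp).
\end{equation}
The equality follows from $\cI_{ij}=\frac12\tr(A^{-1}\partial_iA\,A^{-1}\partial_jA)$. The inequality holds because $A\succeq\mathrm{Id}$ implies $\Fn{A^{-1/2}NA^{-1/2}}\le\Fn N$ for every $N$.
\end{proof}

\subsection{Optimal designs}

Let $\mathcal P$ be the set of probability measures on $[0,\infty)$ with mean at most one. For $\xi\in\mathcal P$ put
\[
K(\xi)=\int x^q\begin{pmatrix}1&\ln x\\ \ln x&v+\ln^2x\end{pmatrix}\xi(dx),
\]
the integrand being zero at $x=0$. Suppose that $\xi=\lambda\delta_{x_-}+(1-\lambda)\delta_{x_+}$ has mean one, with $0<x_-\le x_+$. The \emph{block design} $\cD_n(\xi)$ consists of $\lceil\lambda n\rceil$ gaps of length $x_-\Delta_n$ followed by $n-\lceil\lambda n\rceil$ gaps of length $x_+\Delta_n$. Thus $\cD_n(\delta_1)$ is the equidistant design, and $K(\delta_1)=\operatorname{diag}(1,v)$.

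\begin{theorem}\label{thm:D}
Let $\sigma>0$ and $1/2<H<3/4$. The function $\det K$ has a unique maximizer $\xi_H$ on $\mathcal P$. It has mean one and is carried by at most two points of $(0,\infty)$. Moreover:
\begin{enumerate}
\item[(i)] For every $n$, every $\mathcal T_n>0$ and every design, $\det\cJ(\cD)\le\det K(\xi_H)$. Equivalently,
\[
\det\cI(\cD)\le4\sigma^6S_0^2\,n^2\Delta_n^{8H-4}\,\det K(\xi_H).
\]
\item[(ii)] If $\Delta_n\to0$, then $\cJ(\cD_n(\xi_H))\to K(\xi_H)$, so $\cD_n(\xi_H)$ is asymptotically D-optimal. If $\Delta_n=n^{-\alpha}$ with $0<\alpha\le1$, the corresponding experiments are LAN at $\theta$ with rate matrix $\phi_n$ and information $K(\xi_H)$.
\item[(iii)] If $\Delta_n\to0$, every asymptotically D-optimal sequence of designs satisfies
\[
\frac1n\sum_{i=1}^n\delta_{x_i}\Rightarrow\xi_H
\qquad\text{and}\qquad
\#\{i:|x_{i+1}-x_i|>\varepsilon\}=o(n)\quad\text{for all }\varepsilon>0 .
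\]
\end{enumerate}
\end{theorem}

By (iii), short and long gaps have to be kept apart. For example, a design that alternates between two different multiples of $\Delta_n$ is never asymptotically D-optimal.

To decide between one mesh and two, define
\begin{equation}\label{eq:eta}
\Phi(u)=\bq e^{-qu}+qe^{\bq u}-1,\qquad \eta=\inf_{u\ne0}\frac{2\Phi(u)}{u^2}.
\end{equation}
Like $v$, the number $\eta$ depends only on $H$.

\begin{theorem}\label{thm:transition}
The equation $v\eta=1$ has exactly one solution $H_*$ in $(1/2,3/4)$, and
\[
3/5<H_*<5/8 .
\]
For $H_*\le H<3/4$ we have $\xi_H=\delta_1$, and for $1/2<H<H_*$ the measure $\xi_H$ has two atoms. Thus, for $1/2<H<3/4$ and $\Delta_n\to0$, the equidistant design is asymptotically D-optimal if and only if $H\ge H_*$. The limiting ratio $v/\det K(\xi_H)$ of its determinant to the optimal one is $O((2H-1)^2)$ as $H\downarrow1/2$.
\end{theorem}

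The method also applies to one parameter at a time. Up to factors that do not depend on the design, $\cJ_{11}$ is the information for $\sigma$ when $H$ is known, and $\cJ_H:=\det\cJ/\cJ_{11}$ is the efficient information for $H$ when $\sigma$ is unknown. For the equidistant design with $\Delta_n\to0$ they tend to $1$ and $v$.

\begin{theorem}\label{thm:single}
Let $\sigma>0$, $1/2<H<3/4$ and $\Delta_n\to0$.
\begin{enumerate}
\item[(i)] Every design satisfies $\cJ_{11}\le n^{-1}\sum_ix_i^q\le1$. So the equidistant design is asymptotically optimal for $\sigma$ when $H$ is known.
\item[(ii)] If $v\eta<2$, and in particular if $H\le H_*$, some block design has $\lim\cJ_H>v$. So the equidistant design is not asymptotically optimal for $H$.
\item[(iii)] There is $H_{**}<3/4$ such that, for $H\ge H_{**}$, every design satisfies $\cJ_H\le v$. So the equidistant design is then asymptotically optimal for $H$.
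\end{enumerate}
\end{theorem}

\begin{remark}
Optimality is local, as usual in nonlinear models: $\xi_H$ depends on $H$ when $H<H_*$, although not on $\sigma$ or $\Delta_n$. All limits in $n$ are taken at fixed $H$. We do not determine the design that maximizes $\cJ_H$ for $H<H_{**}$, and we do not consider sampling times that depend on the observed path.
\end{remark}

\section{Preliminaries: Frobenius Norms on an Arbitrary Design}\label{sec:pre}

\subsection{An exact trace identity}

The kernel in \eqref{eq:R} is a mixture of exponentials:
\[
k(t)=\int_0^\infty e^{-at}\,\nu(da),\qquad \nu(da)=\kappa\,a^{-p}\,da,\qquad \kappa=\frac{p(1+p)}{2\Gamma(1-p)} .
\]
Let $\zeta(a)$ be an affine function of $\ln a$, and let $R^\zeta$ be the matrix obtained from $R$ on replacing $\nu$ by $\zeta\nu$. Then $R^1=R$ and, for $c\in\R$,
\begin{equation}\label{eq:zeta}
R^\zeta=R^\perp-cR\qquad\text{when}\qquad \zeta(a)=\dot\kappa/\kappa-\mu-c-\ln a .
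\end{equation}
Let $\rho^\zeta_x(m)$ be the entry of $R^\zeta$ at lag $m$ for the infinite grid of mesh $x$, and put $e^\zeta(x)=\sum_{m\in\Z}\rho_x^\zeta(m)^2$. By scaling, $\rho^1_x=x^p\rho$. For $\zeta$ as in \eqref{eq:zeta}, differentiation gives $\rho_x^\zeta=x^p(\dot\rho-\mu\rho+(\ln x-c)\rho)$. Since $\dot\rho-\mu\rho$ is orthogonal to $\rho$, in these two cases
\begin{equation}\label{eq:e}
e^1(x)=S_0x^q,\qquad e^\zeta(x)=S_0x^q\big(v+(\ln x-c)^2\big).
\end{equation}

For $a,b,x>0$ write $s=a+b$ and
\[
u_x(a)=\frac{1-e^{-ax}}{a\sqrt x},\qquad h_x=h_x(a,b)=\frac{u_x(a)u_x(b)}{1-e^{-sx}} .
\]
For $i<j$ let $g_{ij}=x_{i+1}+\dots+x_{j-1}$ be the distance between the cells, and set
\[
\omega_{ij}=(1-e^{-sx_i})(1-e^{-sx_j})e^{-sg_{ij}},\qquad
\Psi^\zeta_{ij}=\iint(h_{x_i}-h_{x_j})^2\,\omega_{ij}\,\zeta(a)\zeta(b)\,\nu(da)\nu(db).
\]

\begin{lemma}\label{lem:identity}
For every design and every $\zeta$ as above,
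\[
\Fn{R^\zeta}^2=\sum_{i=1}^ne^\zeta(x_i)-\sum_{1\le i<j\le n}\Psi^\zeta_{ij}-\mathcal B^\zeta,
\qquad\text{where }\mathcal B^\zeta\ge0 .
\]
\end{lemma}

\begin{proof}
Expanding a geometric series gives, for $g\ge0$,
\begin{equation}\label{eq:squares}
\iint h_x^2(1-e^{-sx})e^{-sg}\,\zeta(a)\zeta(b)\,\nu(da)\nu(db)
=\sum_{m\ge0}\Big(\int u_x(a)^2e^{-a(g+mx)}\zeta(a)\,\nu(da)\Big)^2 .
\end{equation}
For $g=0$ this is $\sum_{m\ge1}\rho_x^\zeta(m)^2$. It stays finite when $\zeta$ is replaced by $|\zeta|$, because $|\zeta(a)|\le C(a^\varepsilon+a^{-\varepsilon})$ with $p\pm\varepsilon\in(0,1/2)$. This justifies all interchanges of sums and integrals in this section.

For $i<j$ we have $R^\zeta_{ij}=\int u_{x_i}u_{x_j}e^{-ag_{ij}}\zeta\,d\nu$, and therefore
\[
(R_{ij}^\zeta)^2=\iint h_{x_i}h_{x_j}\,\omega_{ij}\,\zeta(a)\zeta(b)\,\nu(da)\nu(db).
\]
Add two fictitious cells with $x_0=x_{n+1}=\infty$ and $h_\infty=0$. By telescoping,
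\begin{equation}\label{eq:tele}
\sum_{j=i+1}^{n+1}\omega_{ij}=\sum_{j=0}^{i-1}\omega_{ji}=1-e^{-sx_i},\qquad1\le i\le n .
\end{equation}
It follows that
\[
2\sum_{1\le i<j\le n}h_{x_i}h_{x_j}\omega_{ij}
=2\sum_{i=1}^nh_{x_i}^2(1-e^{-sx_i})-\sum_{0\le i<j\le n+1}(h_{x_i}-h_{x_j})^2\omega_{ij}.
\]
Integrate this identity and add the diagonal terms $(R^\zeta_{ii})^2=\rho^\zeta_{x_i}(0)^2$. The pairs containing a fictitious cell make up $\mathcal B^\zeta$. Each of them is zero or has the form \eqref{eq:squares}, so it is nonnegative.
\end{proof}

The quantity
\[
\cE(\cD)=\sum_{1\le i<j\le n}\Psi^1_{ij}
\]
is a sum of nonnegative terms. It measures what is lost by placing unequal gaps near each other.

\subsection{The logarithmic factor}

When $\zeta$ changes sign, so does the integrand of $\Psi_{ij}^\zeta$. To control it we need a bound on the distance between two logarithmic means. For $0<x<y$ and $r\ge0$, define
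\[
\chi(a)=y\coth\frac{ay}2-x\coth\frac{ax}2,\qquad w_r(a)=a^2u_x(a)^2u_y(a)^2e^{-ar}.
\]
The function $\chi$ is bounded, positive and increasing. Indeed $\chi(0+)=0$, $\chi(\infty)=y-x$, and
\[
2\chi'(a)=\frac{x^2}{\sinh^2(ax/2)}-\frac{y^2}{\sinh^2(ay/2)}>0 .
\]
For $j=0,1,2$, let $E_j$ be the mean of $\ln a$ under the probability measure proportional to $\chi^jw_r\,d\nu$.

\begin{lemma}\label{lem:means}
For all $0<x<y$ and $r\ge0$,
\[
0\le E_2-E_0\le L(p):=\frac1{1+p}+\sum_{j=1}^4\frac1{j-p}.
\]
\end{lemma}

\begin{proof}
We use Chebyshev's association inequality in the following form. Multiplying a density by a nondecreasing function and renormalizing does not decrease the mean of a nondecreasing function; a nonincreasing multiplier has the opposite effect. In particular $E_2\ge E_0$. We also use
\begin{equation}\label{eq:gamma}
\int_0^\infty a^{z-1}e^{-at}\ln a\,da=\Gamma(z)\,t^{-z}\big(\psi(z)-\ln t\big),\qquad z,t>0,
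\end{equation}
where $\psi$ is the digamma function.

\emph{Lower bound for $E_0$.} The density is proportional to $(1-e^{-ay})^2\,a^{-p}\,\E e^{-aZ}$, where $Z=r+x(U_1+U_2)$ and $U_1,U_2$ are independent and uniform on $[0,1]$. Remove the increasing factor $(1-e^{-ay})^2$ and apply \eqref{eq:gamma}. With the association inequality and Jensen's inequality, this gives
\begin{equation}\label{eq:E0}
E_0\ge\psi(1-p)-\frac{\E[Z^{p-1}\ln Z]}{\E[Z^{p-1}]}\ge\psi(1-p)-\E\ln Z\ge\psi(1-p)-\ln(r+x).
\end{equation}

\emph{Upper bound for $E_2$.} Let $Q(0)=0$, let $Q'$ be the piecewise linear function through the points
\[
(0,0),\quad(x,\,x(y-x)),\quad(y,\,-x(y-x)),\quad(x+y,\,0),
\]
and let $Q'=0$ beyond $x+y$. Then $Q\ge0$, $Q$ vanishes beyond $x+y$, and $Q(t)=(y-x)t^2/2$ on $[0,x]$. Expanding the product and integrating by parts, we find
\begin{align*}
(1-e^{-ax})(1-e^{-ay})\chi(a)&=(y-x)(1-e^{-a(x+y)})-(x+y)(e^{-ax}-e^{-ay})\\
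&=a^3\widehat Q(a),
\end{align*}
where the hat denotes the Laplace transform. So the density defining $E_2$ is proportional to $a^{4-p}\widehat Q(a)^2e^{-ar}$. Let $Q_0=Q\mathbf 1_{[0,x]}$. The ratio
\[
\frac{\widehat Q(a)}{\widehat Q_0(a)}=1+\frac{\int_x^\infty e^{-a(t-x)}Q(t)\,dt}{\int_0^xe^{a(x-t)}Q(t)\,dt}
\]
is decreasing, so replacing $Q$ by $Q_0$ can only increase the mean of $\ln a$. By \eqref{eq:gamma},
\[
E_2\le\psi(5-p)-\E\ln(r+\tau),
\]
where $\tau$ has density proportional to $(r+t)^{p-5}(Q_0*Q_0)(t)$.

Conditioning on $\tau\le x$ can only decrease $\E\ln(r+\tau)$. On $[0,x]$ the convolution is a multiple of $t^5$, so the conditional density is proportional to $t^p\,(t/(r+t))^{5-p}$. Removing the second, nondecreasing, factor can only decrease the mean again. Finally, $\ln(r+t)\ge\ln(r+x)+\ln(t/x)$ on $(0,x]$, and $\ln(t/x)$ has mean $-1/(1+p)$ under the density proportional to $t^p$. Hence
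\[
E_2\le\psi(5-p)+\frac1{1+p}-\ln(r+x).
\]
Subtract \eqref{eq:E0} and use $\psi(z+1)=\psi(z)+1/z$.
\end{proof}

Put $\Lambda=L(p)^2/4$. The function $L$ is increasing, with $L(2/5)<3.7$ and $L(1/2)<4.1$. We always have $q\bq\le1/4$, and $q\bq\le4/25$ when $p\ge2/5$. Considering $p\le2/5$ and $p\ge2/5$ separately, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda<\min\Big\{5,\ \frac1{q\bq}\Big\}\qquad\text{for all }0<p<1/2 .
\end{equation}
We can now prove the chessboard inequality.

\begin{proposition}\label{prop:chess}
For every design, every $c\in\R$ and every $w\ge0$,
\begin{equation}\label{eq:chess}
w\Fn R^2+\Fn{R^\perp-cR}^2\le S_0\sum_{i=1}^nx_i^q\big(w+v+(\ln x_i-c)^2\big)-(w-\Lambda)\,\cE(\cD).
\end{equation}
\end{proposition}

\begin{proof}
Write the function in \eqref{eq:zeta} as $\zeta(a)=c'-\ln a$. By Lemma \ref{lem:identity} and \eqref{eq:e}, it is enough to prove $\Psi^\zeta_{ij}\ge-\Lambda\Psi_{ij}^1$ for each pair. Both sides vanish if $x_i=x_j$. Otherwise let $x<y$ be the two lengths. From
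\begin{equation}\label{eq:coth}
\frac1{h_x}=\frac{ab}2\Big(x\coth\frac{ax}2+x\coth\frac{bx}2\Big)
\end{equation}
we get $h_x-h_y=\frac12ab\,h_xh_y\,(\chi(a)+\chi(b))$. Expanding $(1-e^{-sx})^{-1}(1-e^{-sy})^{-1}$ then gives
\[
(h_x-h_y)^2\omega_{ij}=\frac14\big(\chi(a)+\chi(b)\big)^2\sum_{m,m'\ge0}w_r(a)w_r(b),\qquad r=g_{ij}+mx+m'y .
\]
For each $r$ let $N_l=\int\chi^lw_r\,d\nu>0$, $l=0,1,2$. Then
\[
\Psi^1_{ij}=\frac12\sum_{m,m'}\big(N_0N_2+N_1^2\big),\qquad
\Psi^\zeta_{ij}=\frac12\sum_{m,m'}\Big(N_0N_2(c'-E_0)(c'-E_2)+N_1^2(c'-E_1)^2\Big).
\]
By Lemma \ref{lem:means}, $(c'-E_0)(c'-E_2)\ge-(E_2-E_0)^2/4\ge-\Lambda$, and the claim follows.
\end{proof}

\section{The Distribution of the Gaps}\label{sec:gaps}

\subsection{The optimal distribution}

Inequality \eqref{eq:chess} gives an additive bound only when $w\ge\Lambda$. The next lemma follows the argument of Kiefer and Wolfowitz \cite{KW}. Its part (b) shows that the weight selected by the determinant is large enough.

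\begin{lemma}\label{lem:KW}
The function $\det K$ has a unique maximizer $\xi_H$ on $\mathcal P$. It has mean one and is carried by at most two points of $(0,\infty)$. Define $m_*,w_*>0$, $c_*\in\R$ and $e_*$ by
\[
K(\xi_H)=m_*\begin{pmatrix}1&c_*\\c_*&w_*+c_*^2\end{pmatrix},\qquad
e_*(x)=x^q\big(w_*+v+(\ln x-c_*)^2\big).
\]
Then:
\begin{enumerate}
\item[(a)] $\int e_*\,d\xi\le2m_*w_*$ for all $\xi\in\mathcal P$, with equality only for $\xi=\xi_H$;
\item[(b)] $w_*\ge1/(q\bq)$;
\item[(c)] $\xi_H=\delta_1$ if and only if $v\eta\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mathcal P$ is convex and weakly compact. The map $K$ is continuous on it, since its integrand is continuous and $o(x)$ at infinity. Let $\xi_H$ be any maximizer and put $K_*=K(\xi_H)$, so that $\det K_*\ge v>0$. For every positive semidefinite $2\times2$ matrix $N$, the arithmetic--geometric mean inequality gives
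\begin{equation}\label{eq:amgm}
2m_*w_*\sqrt{\frac{\det N}{\det K_*}}\le m_*w_*\tr(K_*^{-1}N)=w_*N_{11}+N_{22}-2c_*N_{12}+c_*^2N_{11}.
\end{equation}
For $N=K(\xi)$ the right side is $\int e_*\,d\xi$. The derivative of $\ln\det K$ at $\xi_H$ towards $\xi$ is $\tr(K_*^{-1}K(\xi))-2$, and it cannot be positive. This is the inequality in (a), and $\xi_H$ gives equality.

Let $V(t)$ be the supremum of $\int e_*\,d\xi$ over probability measures with mean at most $t$. It is finite and concave, $V\ge e_*$, and $V(1)=2m_*w_*$. A supporting line at $t=1$ therefore gives
\[
e_*(x)\le\beta_0+\beta_1x\quad(x\ge0),\qquad\beta_0+\beta_1=2m_*w_* .
\]
Here $\beta_1>0$ because $e_*$ is unbounded, and $\beta_0>0$ because $e_*(x)/x\to\infty$ as $x\downarrow0$. Any $\xi$ giving equality in (a) thus has mean one and is carried by the set where the line touches $e_*$. This set does not contain $0$. With $y=\ln x-c_*$,
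\begin{equation}\label{eq:second}
x^2e_*''(x)=x^q\big[-q\bq\,(w_*+v+y^2)+2(2q-1)y+2\big],
\end{equation}
so $e_*''$ has at most two zeros. Three points of tangency would give it at least four, by Rolle's theorem. There are therefore at most two, and they carry at most one probability measure with mean one. This proves (a). By \eqref{eq:amgm}, any other maximizer gives equality in (a), so the maximizer is unique.

At a point of tangency $e_*''\le0$. Integrate \eqref{eq:second} against $\xi_H$, using
\[
\int x^q\,d\xi_H=m_*,\qquad\int x^qy\,d\xi_H=0,\qquad\int x^q(v+y^2)\,d\xi_H=m_*w_* .
\]
The result is $m_*(2-2q\bq w_*)\le0$, which is (b).

If $\xi_H=\delta_1$, then $(m_*,c_*,w_*)=(1,0,v)$ and the line is the tangent at $x=1$. Hence
\begin{equation}\label{eq:tangent}
x^q(2v+\ln^2x)\le2v(\bq+qx)\qquad\text{for all }x>0 .
\end{equation}
Conversely, \eqref{eq:tangent} gives $\tr(K(\delta_1)^{-1}K(\xi))\le2$, and so $\det K(\xi)\le\det K(\delta_1)$, for all $\xi\in\mathcal P$. With $x=e^u$, condition \eqref{eq:tangent} reads $u^2\le2v\Phi(u)$ for all $u$. This proves (c).
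\end{proof}

\subsection{LAN for block designs}

We next check that block designs realize the matrices $K(\xi)$. The likelihood expansion uses the comparison of operator and Frobenius norms, as in \cite{CS}.

\begin{proposition}\label{prop:LAN}
Let $\xi$ have mean one and be carried by at most two points of $(0,\infty)$. If $\Delta_n\to0$, then $\cJ(\cD_n(\xi))\to K(\xi)$. If $\Delta_n=n^{-\alpha}$ with $0<\alpha\le1$, then for every $z\in\R^2$, under $\mathbb P_\theta^n$,
\[
\ln\frac{d\mathbb P^n_{\theta+\phi_nz}}{d\mathbb P_\theta^n}=z^\top\Xi_n-\frac12z^\top K(\xi)z+o_{\mathbb P}(1),
\qquad\Xi_n\Rightarrow\mathcal N(0,K(\xi)).
\]
\end{proposition}

\begin{proof}
Fix $p'\in(p,1/2)$. The $x_i$ are bounded above and below, so \eqref{eq:R} gives
\begin{equation}\label{eq:decay}
|R_{ij}|+|\dot R_{ij}|+|\ddot R_{ij}|\le C(1+|i-j|)^{p'-1},
\end{equation}
uniformly in $n$ and in a neighbourhood of $p$. These three matrices thus have Frobenius norm $O(\sqrt n)$ and operator norm $O(n^{p'})$. The entries linking the two blocks have squares summing to $O(n^{2p'})=o(n)$. The diagonal blocks are Toeplitz, so \eqref{eq:e} yields $G(\cD_n(\xi))\to K(\xi)$.

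Let $N$ be $R$ or $R^\perp$, and let $\varepsilon>0$. By \eqref{eq:decay}, truncating $N$ to a sufficiently wide fixed band gives a matrix $N'$ with $\Fn{N-N'}\le\varepsilon\sqrt n$ and $\opn{N'}\le C_\varepsilon$. Also $\opn{\mathrm{Id}-A^{-1/2}}\le1$ and $\Fn{\mathrm{Id}-A^{-1/2}}\le\gamma_n\Fn R$. Hence
\[
\Fn{A^{-1/2}NA^{-1/2}-N}\le2\Fn{(\mathrm{Id}-A^{-1/2})N}\le2\varepsilon\sqrt n+2C_\varepsilon\gamma_n\Fn R .
\]
Since $\gamma_n\to0$, we get $\cJ-G\to0$, which proves the first claim.

Now let $\Delta_n=n^{-\alpha}$ and $\varepsilon_n=(n\Delta_n^q)^{-1/2}\le n^{-\bq/2}$. Then $|\phi_nz|=O(\varepsilon_n\ln n)$. On the segment from $\theta$ to $\theta+\phi_nz$, the second derivatives of $A$ have Frobenius norm $O(\gamma_n\sqrt n\ln^2n)=O(\varepsilon_n^{-1}\ln^2n)$. By \eqref{eq:dir} and Taylor's formula, the matrices
\[
W_n=A^{-1/2}\big(A(\theta+\phi_nz)-A\big)A^{-1/2},\qquad W_n'=\sqrt{2/(nS_0)}\,(z_1C_n+z_2D_n)
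\]
satisfy $\Fn{W_n-W_n'}=O(\varepsilon_n\ln^4n)\to0$. Moreover $\opn{W_n'}\to0$ and $\frac12\Fn{W_n'}^2\to z^\top K(\xi)z$.

Let $\lambda_j$ be the eigenvalues of $W_n$, and let $Z_j$ be the coordinates, in an orthonormal eigenbasis, of the whitened observation $Z\sim\mathcal N(0,\mathrm{Id})$. The log-likelihood ratio is
\[
\frac12\sum_j\Big(\frac{\lambda_jZ_j^2}{1+\lambda_j}-\ln(1+\lambda_j)\Big)
=\frac12\sum_j\lambda_j(Z_j^2-1)-\frac14\sum_j\lambda_j^2+o_{\mathbb P}(1),
\]
because $\max_j|\lambda_j|\to0$ and $\sum_j\lambda_j^2=O(1)$. Up to $o_{\mathbb P}(1)$, the first term equals $\frac12(Z^\top W_n'Z-\tr W_n')$, which is linear in $z$ and defines $z^\top\Xi_n$. Lyapunov's theorem and the Cram\'er--Wold device give the limit of $\Xi_n$.
\end{proof}

\section{Optimality---Proofs of Theorems \ref{thm:D}--\ref{thm:single}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:D}}

The description of $\xi_H$ is in Lemma \ref{lem:KW}. For a design $\cD$, let $\xi_n=n^{-1}\sum_i\delta_{x_i}\in\mathcal P$. Apply in turn Proposition \ref{prop:exact}, inequality \eqref{eq:amgm} with $N=G(\cD)$, and Proposition \ref{prop:chess}:
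\begin{equation}\label{eq:chain}
2m_*w_*\sqrt{\frac{\det\cJ(\cD)}{\det K(\xi_H)}}
\le\frac{w_*\Fn R^2+\Fn{R^\perp-c_*R}^2}{nS_0}
\le\int e_*\,d\xi_n-(w_*-\Lambda)\frac{\cE(\cD)}{nS_0}.
\end{equation}
By Lemma \ref{lem:KW}(b) and \eqref{eq:Lambda}, we have $w_*>\Lambda$. By Lemma \ref{lem:KW}(a), the right side is therefore at most $2m_*w_*$. This proves (i), and (ii) follows from Proposition \ref{prop:LAN}.

For an asymptotically D-optimal sequence, (i) and (ii) show that the left side of \eqref{eq:chain} tends to $2m_*w_*$. Hence $\int e_*\,d\xi_n\to2m_*w_*$ and $\cE(\cD_n)=o(n)$. Every weak limit point of $\xi_n$ gives equality in Lemma \ref{lem:KW}(a), so $\xi_n\Rightarrow\xi_H$. In particular, all but $o(n)$ of the $x_i$ lie in a fixed compact interval $J\subset(0,\infty)$.

The term $\Psi^1_{i,i+1}$ is a function of $(x_i,x_{i+1})$ alone. It is lower semicontinuous by Fatou's lemma, and it is positive off the diagonal because $\chi>0$. It is therefore bounded below by a positive constant on $\{(x,y)\in J^2:|x-y|\ge\varepsilon\}$. Since $\sum_i\Psi^1_{i,i+1}\le\cE(\cD_n)=o(n)$, statement (iii) follows. \qed

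\subsection{Proof of Theorem \ref{thm:transition}}

Proposition \ref{prop:crossing} in Appendix \ref{app:bounds} shows that $v\eta-1$ has a single zero $p_*\in(1/5,1/4)$, where it changes sign from negative to positive. With $H_*=(1+p_*)/2$, all statements but the last follow from Lemma \ref{lem:KW}(c) and Theorem \ref{thm:D}.

For the last, take $x=e^{-1/p}$ and $\xi=\frac12\delta_x+\frac12\delta_{2-x}$. Then
\[
\det K(\xi_H)\ge\det K(\xi)\ge\frac14\,x^q(2-x)^q\ln^2\frac{2-x}x\ge\frac1{4e^2p^2}.
\]
By Lemma \ref{lem:v}(a), $v/\det K(\xi_H)\le16e^2p^2$ for $p\le1/5$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

Statement (i) follows from Proposition \ref{prop:exact}, Lemma \ref{lem:identity} with $\zeta=1$, and Jensen's inequality.

For the other two statements, put $F(x)=\bq+qx-x^q=x^q\Phi(\ln x)\ge0$. If $v\eta<2$, there is $x>0$ with $x^q\ln^2x>vF(x)$. For small $\lambda>0$, let $\xi$ have mass $\lambda$ at $x$ and mass $1-\lambda$ at $(1-\lambda x)/(1-\lambda)$. Then
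\[
K_{11}(\xi)=1+O(\lambda),\qquad K_{12}(\xi)=O(\lambda),\qquad K_{22}(\xi)=v+\lambda\big(x^q\ln^2x-vF(x)\big)+O(\lambda^2).
\]
So $K_{22}-K_{12}^2/K_{11}>v$ for small $\lambda$, and Proposition \ref{prop:LAN} gives (ii).

For (iii) we need an upper bound on $\cE(\cD)$. We have
\[
x\,\partial_x\ln\Big(x\coth\frac{ax}2\Big)=1-\frac{ax}{\sinh(ax)}\in[0,\,1-e^{-ax}].
\]
With \eqref{eq:coth} this gives $|x\,\partial_xh_x|\le(1-e^{-sx})h_x=u_x(a)u_x(b)$. The norm of the last function in $L^2(\nu\otimes\nu)$ is $\int u_x^2\,d\nu=x^p\rho(1)$, and $\rho(1)=2^p-1\le p$. Integrating in $x$, we obtain $\|h_x-h_1\|\le|x^p-1|$ in that norm. By \eqref{eq:tele},
\[
\cE(\cD)\le4\sum_i\|h_{x_i}-h_1\|^2\le4\sum_i(x_i^p-1)^2\le\frac4{\bq}\sum_iF(x_i).
\]
The last step is the weighted arithmetic--geometric mean inequality $qx+2\bq x^p\ge(1+\bq)x^q$.

Now use \eqref{eq:chess} with $w=c=0$, together with $x^q\ln^2x\le2F(x)/\eta$, $\Lambda<5$ and $S_0\ge1$:
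\[
\cJ_H\le\cJ_{22}\le v-\Big(v-\frac2\eta-\frac{20}{\bq}\Big)\frac1n\sum_iF(x_i).
\]
By Lemmas \ref{lem:eta}(c) and \ref{lem:v}(c), the bracket is at least $(1-2/2.6-o(1))\,\bq^{-2}$ as $H\uparrow3/4$. It is therefore positive for $H$ close to $3/4$. \qed

\appendix

\section{Bounds for $v$ and $\eta$}\label{app:bounds}

We regard $v$ and $\eta$ as functions of $p$. Every decimal below comes from evaluating an elementary expression given in the text.

\begin{lemma}\label{lem:eta}
The function $\eta$ is continuous, and:
\begin{enumerate}
\item[(a)] $q\bq\,(\bq/q)^{q-\bq}\le\eta\le q\bq$;
\item[(b)] $\eta$ is nondecreasing on $0<p\le1/4$;
\item[(c)] $\liminf_{p\uparrow1/2}\eta/\bq^2\ge2.6$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\frac{2\Phi(u)}{u^2}=2\int_0^1(1-t)\Phi''(tu)\,dt,\qquad\Phi''(u)=q\bq\,\big(qe^{-qu}+\bq e^{\bq u}\big).
\]
This ratio is jointly continuous in $(p,u)$ and tends to infinity with $|u|$, locally uniformly in $p$. Hence $\eta$ is continuous. Letting $u\to0$ gives the upper bound in (a). The arithmetic--geometric mean inequality with weights $\bq,q$ gives $qe^{-qu}+\bq e^{\bq u}\ge(q/\bq)^{\bq}(\bq/q)^q$, and with it the lower bound.

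For $q\le1/2$ the odd Taylor coefficients of $\Phi$ are nonnegative, so the infimum in \eqref{eq:eta} may be taken over $u<0$. There $\Phi''(u)$ is the product of $q\bq$, $e^{-qu}$ and $q+(1-q)e^u$, and each factor is nondecreasing in $q\le1/2$. This proves (b).

For (c), fix $U>1$ and let $q>1/U$. If $u\le U$, the ratio is at least $q^2\bq e^{-U}$, which exceeds $3\bq^2$ for small $\bq$. If $u>U$, then
\[
\Phi(u)\ge q(e^{\bq u}-1)-\bq\ge(q-1/U)(e^{\bq u}-1)\ge1.3\,(q-1/U)\,\bq^2u^2,
\]
because $z+z^2/2+z^3/6\ge1.3z^2$ for $z\ge0$. Let $p\uparrow1/2$ and then $U\to\infty$.
\end{proof}

\begin{lemma}\label{lem:v}
The function $v$ is smooth, and:
\begin{enumerate}
\item[(a)] $v<4$ for $0<p\le1/5$;
\item[(b)] $v$ is strictly increasing on $[0.2,0.26]$;
\item[(c)] $v\ge\bq^{-2}-0.041$ for all $0<p<1/2$, and $v>4.09$ at $p=1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series $S_j$ and their derivatives converge locally uniformly, so $v$ is smooth. We have $\rho(0)=1$, $\rho(1)=2^p-1$ and
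\begin{equation}\label{eq:tri}
\rho(m)=\int_1^\infty k(t)\,(1-|t-m|)_+\,dt,\qquad m\ge2 .
\end{equation}
The triangular weights in \eqref{eq:tri} are probability densities, and their sum is $\min(1,t-1)$. With $l=\ln t$ and $P=p(1+p)$,
\[
2t^{1-p}k=P,\qquad2t^{1-p}\dot k=1+2p+Pl,\qquad2t^{1-p}\ddot k=2+2(1+2p)l+Pl^2 .
\]
So $\rho,\dot\rho,\ddot\rho$ are positive at all lags $m\ge1$. For $p\le0.26$ we also have $\dot\rho\ge2\rho$ at these lags, and $k$, $\dot k-k$, $\dot k$ are decreasing on $t\ge1$.

(a) We have $v\le S_2$, and $S_2$ increases with $p$. At $p=1/5$, Jensen's inequality in \eqref{eq:tri} gives
\[
S_2\le2(2^p\ln2)^2+2\int_1^\infty\dot k(t)^2dt-\dot k(2)^2<1.27+\tfrac{17}6-0.20<4 .
\]

(b) Let $0.2\le p\le0.26$. The association inequality in \eqref{eq:tri} gives
\[
2\sum_{m\ge1}\rho(m)\big(\dot\rho(m)-\rho(m)\big)\le2(2^p-1)\ln2+\frac P2\Big(\frac{1+p-p^2}{\bq}+\frac P{\bq^2}\Big)<0.28+0.64<1 .
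\]
The left side equals $S_1-S_0+1$ and is at least $S_0-1$. Therefore
\begin{equation}\label{eq:mu}
0<\mu<1,\qquad S_0<2 .
\end{equation}
Put $g=\dot\rho-\mu\rho$. Differentiating $S_0v=\sum g^2$ and using $\sum g\rho=0$, we get
\[
S_0\dot v=4\sum_{m\ge1}g(m)\big(\ddot\rho(m)-2\mu\dot\rho(m)\big).
\]
By \eqref{eq:mu}, $0<\dot\rho-\rho\le g\le\dot\rho$ and $\ddot\rho-2\mu\dot\rho\ge\ddot\rho-2\dot\rho$ at all lags $m\ge1$. The term $m=1$ is at least $-(2-\ln2)(2^p\ln2)^2>-0.91$. The term $m=2$ is positive, since
\[
2\big(\ddot\rho(2)-2\dot\rho(2)\big)=2^{2+p}(2-\ln2)\ln2-3^{1+p}(2-\ln3)\ln3>3.6\cdot2^p-3\cdot3^p>0 .
\]
For $t\ge2$ the formulas above give $\dot k-k\ge0.66\,t^{-0.8}$ and $\ddot k-2\dot k\ge(1.16\,l-0.52)\,t^{-0.8}>0$. By \eqref{eq:tri} and the convexity of $t^{-0.8}$, the term of index $m\ge3$ is at least $0.66\,m^{-1.6}(1.16\ln(m-1)-0.52)>0$. These terms sum to at least
\[
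0.66\int_4^\infty t^{-1.6}\big(1.16\ln(t/2)-0.52\big)dt
=0.66\cdot4^{-0.6}\Big(\frac{1.16\ln2-0.52}{0.6}+\frac{1.16}{0.36}\Big)>1 .
\]
Hence $\dot v>0$.

(c) We compare the grids of mesh $1$ and $2$. For an even sequence $f\in\ell^2(\Z)$, put $\tilde f(j)=\frac12\big(f(2j-1)+2f(2j)+f(2j+1)\big)$. Apply the identity
\[
a^2+2b^2+c^2=\tfrac14(a+2b+c)^2+\tfrac14(a-2b+c)^2+\tfrac12(a-c)^2
\]
to $(f(2j-1),f(2j),f(2j+1))$ and sum over $j$. Keeping the last term only for $j=\pm1$, we find
\[
2\sum f^2\ge\sum\tilde f^2+\big(f(1)-f(3)\big)^2 .
\]
Self-similarity gives $\tilde\rho=2^p\rho$. So for $f=\dot\rho+(y-\mu)\rho$ we have $\tilde f=2^p(f+\rho\ln2)$. With $z=2^{-\bq}$, the inequality becomes
\[
v+y^2\ge z\big(v+(y+\ln2)^2\big)+\frac{(f(1)-f(3))^2}{2S_0}.
\]
The choice $y=z\ln2/(1-z)$ yields
\[
v\ge\frac{\ln^22}{4\sinh^2(\frac12\bq\ln2)}+\frac{(f(1)-f(3))^2}{2S_0(1-z)} .
\]
Since $\sinh^{-2}u\ge u^{-2}-1/3$, the first term is at least $\bq^{-2}-(\ln^22)/12>\bq^{-2}-0.041$.

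At $p=1/4$ we have $y>1>\mu$ and $\rho(1)>\rho(3)$, so $f(1)-f(3)\ge\dot\rho(1)-\dot\rho(3)>0.82-0.41$. By \eqref{eq:mu}, the second term then exceeds $0.14$. This gives $v>4.09$.
\end{proof}

\begin{proposition}\label{prop:crossing}
There is $p_*\in(1/5,1/4)$ such that $v\eta<1$ on $(0,p_*)$, $v\eta=1$ at $p_*$, and $v\eta>1$ on $(p_*,1/2)$.
\end{proposition}

\begin{proof}
We use Lemmas \ref{lem:eta} and \ref{lem:v}. On $(0,1/5]$ we have $v<4$ and $\eta\le1/4$. On $[1/5,1/4]$ the product $v\eta$ is continuous and strictly increasing. On $[1/4,0.26]$,
\[
\frac1\eta\le\frac{(13/12)^{0.04}}{0.52\cdot0.48}<4.03<v .
\]
On $[0.26,1/2)$ we have $\bq/q\le12/13$ and $2\bq<1$, so Bernoulli's inequality gives
\[
\frac1\eta\le\bq^{-2}(\bq/q)^{2\bq}\le\bq^{-2}\Big(1-\frac{2\bq}{13}\Big)<\bq^{-2}-0.3<v .\qedhere
\]
\end{proof}

\section{The regime $0<H\le1/2$}\label{app:rough}

In this range a short gap does not weaken the fractional component relative to the Brownian one, and the design problem has no solution.

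\begin{proposition}
If $0<H\le1/2$ and $n\ge2$, then $\sup_{\cD}\det\cI(\cD)=\infty$.
\end{proposition}

\begin{proof}
Let $r(t)=\sigma^2t^{2H}/(\sigma^2t^{2H}+t)$ and $b(t)=(1/\sigma,\ln t)^\top$. The single observation $Y_t$ has information $2r(t)^2b(t)b(t)^\top$. The matrix $\cI(\cD)$ dominates this matrix for $t=t_1$ and for $t=t_n$, and hence dominates their average. Therefore
\[
\det\cI(\cD)\ge\sigma^{-2}\,r(t_1)^2\,r(t_n)^2\ln^2(t_n/t_1).
\]
Fix $t_n$ and let $t_1\downarrow0$. Since $H\le1/2$, the factor $r(t_1)$ stays bounded away from zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bac} F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.} 125 (2014), 1--35.

\bibitem{Cai} C. Cai. Local asymptotic normality for mixed fractional Brownian motion with $0<H<3/4$. arXiv:2512.24042.

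\bibitem{CS} C. Cai and Y. Shang. Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.

\bibitem{CSXZ} C. Cai, Y. Shang, W. Xiao and C. Zhang. Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888.

\bibitem{Che} P. Cheridito. Mixed fractional Brownian motion. \emph{Bernoulli} 7 (2001), 913--934.

\bibitem{CDM} C. H. Chong, T. Delerue and F. Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

\bibitem{CC} X. Cui and A. Chronopoulou. Optimal sampling for estimation of fractional Brownian motion. arXiv:2304.07661.

\bibitem{DL} P. Diggle and S. Lophaven. Bayesian geostatistical design. \emph{Scand. J. Statist.} 33 (2006), 53--64.

\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity. I. General theory and long range lattice models. \emph{Comm. Math. Phys.} 62 (1978), 1--34.

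\bibitem{GLL} A. Giuliani, J. L. Lebowitz and E. H. Lieb. Periodic minimizers in 1D local mean field theory. \emph{Comm. Math. Phys.} 286 (2009), 163--177.

\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12 (1960), 363--366.

\bibitem{ZB} M. Zagoraiou and A. Baldi Antognini. Optimal designs for parameter estimation of the Ornstein--Uhlenbeck process. \emph{Appl. Stoch. Models Bus. Ind.} 25 (2009), 583--600.

\bibitem{ZS} Z. Zhu and M. L. Stein. Spatial sampling design for parameter estimation of the covariance function. \emph{J. Statist. Plann. Inference} 134 (2005), 583--603.

\end{thebibliography}

\end{document}
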